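\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{setting}{Setting}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}

\title{Minimax Expert Annotation for Off-Policy Evaluation\\ over Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation often relies on records in which the state is written as text, so that an expert must be paid to read it. We determine how many expert labels are needed, over all adaptive annotation protocols and all estimators. Suppose a record has $T$ stages, divided into $H$ phases within which importance weights stay bounded. To match the worst-case accuracy of full annotation, the number of labels per record must be of order $H$ if neither policy depends on the text, $\sqrt{HT}$ if the policies may depend on the text and the behavior policy is known, and $T$ if it is unknown. We give matching upper and lower bounds on the risk at every budget of at least one label per record. The square-root rate is attained by a two-round protocol that reads sparse checkpoints and returns to the intervals across which the value has changed. Annotation along prefixes, or in a single round, needs order $T$ labels. We also determine the worth of machine predictions when $H=1$. If a language model misreads $\kappa\ge1$ stages per record, the required number of labels is $\min\{(\kappa T)^{1/3},\sqrt T\}$ when the behavior policy is known, and remains $T$ when it is not.
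\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) estimates the value of a new decision rule from trajectories collected under an existing one. In health and social services, much of each trajectory is a sequence of written notes. A language model can code the notes cheaply but makes errors of unknown form, and experts can read only a few of them.

\citet{chae2026} recently formulated the resulting design problem. They label each trajectory along a prefix, combine the labels with imputations in a doubly robust estimator, and derive the continuation probabilities that minimize its variance. Their optimum is taken within this class of designs. They also require both policies to ignore the annotated information, and leave behavior policies that use it to future work.

This leaves open how many labels the problem itself requires. The question matters most for long records. With the total reward normalized to one and under overlap, $n$ fully labeled trajectories give mean squared error of order $1/n$ at any horizon $T$, but they cost $nT$ labels. Is the factor $T$ necessary? The question is hardest for rules such as ``increase outreach when a note shows that the client is making plans.'' For such a rule, even the times at which it departs from current practice are hidden in the text.

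In this work we answer the question up to constant factors; see Table~\ref{tab}. The answer depends on $T$ and on the number $H$ of phases needed to keep importance weights bounded. For instance, if the two policies differ at only two decision times, then $H\le2$ however many notes are written.

\begin{table}[h]
\centering\small
\caption{Order of the number of labels per trajectory that is necessary and sufficient for worst-case mean squared error $O(1/n)$. In the last column, machine labels are wrong at $\kappa\ge1$ stages per trajectory on average.}\label{tab}
\begin{tabular}{@{}lccc@{}}
\toprule
 & Prefix designs & All protocols & With machine labels ($H=1$)\\
\midrule
Policies ignore the text & $T$ & $H$ & $1$\\
Policies use it, $\pi_b$ known & $T$ & $\sqrt{HT}$ & $\min\{(\kappa T)^{1/3},\sqrt T\}$\\
Policies use it, $\pi_b$ unknown & $T$ & $T$ & $T$\\
\bottomrule
\end{tabular}
\end{table}

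Three conclusions follow. First, when $H\ll T$, a text-dependent rule can be evaluated by reading a vanishing fraction of the notes, with no assumption on the quality of machine labels and no mixing assumption. Second, knowledge of the behavior policy $\pi_b$ saves a factor $\sqrt{T/H}$ in labels. With complete data the same knowledge does not change the efficiency bound at all \citep{hahn1998,kallus2020}. Third, accuracy per note is a poor guide to the usefulness of a language model. A model that misreads only one note per record can still leave $T^{1/3}$ labels necessary, and under confounding by the text it may save nothing.

\section{Problem Setup}

\paragraph{Full-data sequential target.}
We have $n$ independent trajectories $(S_1,A_1,R_1,\ldots,A_T,R_T,S_{T+1})$ from a Markov decision process (MDP) with finite state and action sets $\mathcal S,\mathcal A$. The transition kernels, the behavior policy $\pi_b(a\mid s)$ and the known target policy $\pi_e(a\mid s)$ may all vary with $t$. The next state records the reward: $R_t=f_t(S_{t+1})$ for known maps $f_t:\mathcal S\to[0,r_t]$ with $\sum_t r_t\le1$. This covers terminal, average and discounted rewards. Write $P,\E$ for the law under $\pi_b$ and $P_e,\E_e$ for the law under $\pi_e$. The estimand is $\Phi=\E_e\sum_tR_t$. Let
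\[
V_t(s)=\E_e\Big[\sum_{u\ge t}R_u\Bigm| S_t=s\Big],\qquad
w_t(s)=\frac{P_e(S_t=s)}{P(S_t=s)},\qquad
\rho_{s:t}=\prod_{u=s}^t\frac{\pi_e(A_u\mid S_u)}{\pi_b(A_u\mid S_u)},
\]
with $V_{T+1}=0$ and $w_t=0$ on $P$-null states. Fix a constant $C\ge4$.

\begin{assumption}[Overlap within phases]\label{overlap}
We have $\pi_b(a\mid s)>0$ whenever $\pi_e(a\mid s)>0$, and $w_t\le C$ for all $t$. The stages are split into at most $H$ known intervals, called phases, such that $\rho_{s:t}\le C$ almost surely whenever $s\le t$ lie in the same phase.
\end{assumption}

For $H=T$ this is the usual sequential overlap condition for MDPs. For $H=1$ it bounds importance weights over the whole trajectory. In general $\rho_{1:T}$ may be exponentially large in $H$.

\paragraph{Observed data and annotation.}
The always-observed data $\cO_0$ consist of $S_1$, the actions, a fixed function $S_t'$ of each state, and the text. The conditional law of the text given the trajectory is arbitrary. As in the reward--state setting of \citet{chae2026}, one \emph{label} at stage $t$ reveals $(R_t,S_{t+1})$. We distinguish three settings.

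\begin{setting}[Text-free policies]\label{s1}
Both policies depend on $S_t$ only through $S_t'$, and $\pi_b$ is known.
\end{setting}
\begin{setting}[Text-dependent policies]\label{s2}
Both policies may depend on all of $S_t$, and $\pi_b$ is known.
\end{setting}
\begin{setting}[Confounding by the text]\label{s3}
Both policies may depend on all of $S_t$, and $\pi_b$ is unknown.
\end{setting}

An unknown behavior policy that depends only on $S_t'$ costs no more than a known one (Proposition~\ref{estimated}).

\begin{definition}[Protocols and minimax risk]
A \emph{protocol} sees $\cO_0$ for all $n$ trajectories, requests labels one at a time by any randomized adaptive rule, and returns an estimate $\hat\Phi$. A \emph{specification} lists the known objects: $T$, $\mathcal S$, $\mathcal A$, the map $s\mapsto s'$, the reward maps, the phases, $\pi_e$, and $\pi_b$ when it is known. Its \emph{models} are all choices of the remaining objects that satisfy Assumption~\ref{overlap}. For $1\le m\le T$, define
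\[
\cR_n(m)=\inf_{\text{protocols}}\ \sup_{\text{models}}\ \E(\hat\Phi-\Phi)^2,
\]
where the protocol must use at most $nm$ labels in expectation under every model.
\end{definition}

The budget fraction $B$ of \citet{chae2026} is $m/T$. We write $\lesssim$ for inequality up to a factor depending only on $C$, and $c$ for a positive universal constant. We write $\poly$ for a quantity bounded by a fixed polynomial in $T,|\mathcal S|,|\mathcal A|$ and $C$.

\section{Related Work}

\paragraph{Annotation for valid inference.}
Prediction-powered and active inference correct machine predictions with a random sample of expert labels \citep{angelopoulos2023,zrnic2024}. They rest on augmented inverse probability weighting \citep{robins1994}, as do our estimators. The closest work is \citet{chae2026}, from which we take the annotation model. They find the best prefix design for each instance, including its constant. We instead find the worst-case order of the risk over all protocols. \citet{gan2021} bound the number of confounder values that must be revealed in a single-stage problem, and \citet{xiang2026} allocate a budget for counterfactual reward annotations.

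\paragraph{Off-policy evaluation with complete data.}
Double reinforcement learning uses marginal density ratios to attain the efficiency bound in MDPs \citep{kallus2020}. Horizon-free variance bounds follow from the law of total variance \citep{azar2013,yin2020}. Multiplying a marginal ratio by a short product of action ratios is the idea of \citet{yuan2021}, who use it to trade bias against variance. Our block score is a version of their construction on disjoint blocks. What is new here is that most blocks of this score need not be read, and that the resulting cost is optimal.

\paragraph{Hidden states and costly observations.}
Without state labels our problem is OPE in a partially observed MDP, where identification generally needs further assumptions \citep{tennenholtz2020}. \citet{luo2026} obtain matching bounds for optional noisy state readings on a specific parametric family, with at most one reading per trajectory. We know of no earlier sharp bounds on how the number of labels must grow with the horizon over a general class of MDPs.

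\section{Method}\label{method}

We first describe how to annotate and score one trajectory when $w$ and $V$ are known. Call such a rule an \emph{$(a,b)$-design} if it uses at most $a$ labels in expectation and returns a score with mean $\Phi$ and variance at most $b$. Section~\ref{feasible} replaces $w$ and $V$ by estimates. All proofs are in the Appendix.

\subsection{Estimation from blocks}

Partition the stages into $K$ intervals, called blocks. For a block $I=\{s,\ldots,t\}$ put
\[
w_I=w_s(S_s),\quad \rho_I=\rho_{s:t},\quad R_I=\sum_{u\in I}R_u,\quad r_I=\sum_{u\in I}r_u,\quad D_I=V_{t+1}(S_{t+1})-V_s(S_s).
\]
The \emph{checkpoints} are the first states of all blocks but the first. They determine every $w_I$ and $D_I$, because $S_1$ is observed and $V_{T+1}=0$. The full-data block score is
\[
\Gamma=V_1(S_1)+\sum_IF_I,\qquad F_I=w_I\rho_I(R_I+D_I).
\]

\begin{proposition}[Variance decomposition]\label{energy}
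Let $M\ge1$, and suppose $\rho_{s:t}\le M$ whenever $s\le t$ lie in the same block. Then $\E\Gamma=\Phi$, and
\begin{enumerate}
\item[(i)] $\Var(\Gamma)=\Var(V_1(S_1))+\sum_I\E F_I^2\le CM/4$;
\item[(ii)] $\sum_I\E[w_I\rho_ID_I^2]\le5/2$;
\item[(iii)] if every block lies within a phase, $\sum_I\E[w_I(\rho_I-1)^2]\le2CH\log C$.
\end{enumerate}
\end{proposition}

Neither (ii) nor (iii) grows with the number of blocks. The main unknown part of $F_I$ is the product $w_ID_I(\rho_I-1)$. Part (ii) controls its visible factor and part (iii) its hidden factor. We therefore sample in proportion to $D_I^2$, so that (ii) pays for the labels and (iii) pays for the variance.

\subsection{Annotation probabilities for a known behavior policy}

In Setting~\ref{s2}, let $L=\lceil\sqrt{T/H}\,\rceil$. Cut each phase into blocks of length $L$, allowing a shorter last block.
\begin{enumerate}
\item Label the checkpoints and compute
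\begin{equation}\label{rule}
G_I=w_ID_I\mathbf 1\{HD_I^2\le1\},\qquad
\lambda_I=\min\big\{1,\ w_I\min(1,HD_I^2)+r_I+1/K\big\}.
\end{equation}
\item Draw independent $\xi_I\sim\mathrm{Bern}(\lambda_I)$, label every stage of each block with $\xi_I=1$, and return
\[
V_1(S_1)+\sum_I\Big\{G_I+\frac{\xi_I}{\lambda_I}(F_I-G_I)\Big\}.
\]
\end{enumerate}

\begin{proposition}[Two-round design]\label{sqrt}
This is an $(a,b)$-design with $a\lesssim\sqrt{HT}$ and $b\lesssim1$.
\end{proposition}

\subsection{Using silver labels}

Suppose the text comes with machine-predicted (``silver'') states $\tilde S_t\in\mathcal S$ such that, for a known $\kappa$,
\begin{equation}\label{kappa}
\E\sum_{t=2}^{T+1}\mathbf 1\{\tilde S_t\ne S_t\}\le\kappa .
\end{equation}
The errors may depend on the whole trajectory. Consider Setting~\ref{s2} with $H=1$ and $1\le\kappa\le\sqrt T$. Let $L=\lceil(\kappa T)^{1/3}\rceil$ and $q=\min(1,L^2/T)$.
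\begin{enumerate}
\item Draw a uniform residue modulo $L$, and start a new block at each $t\in\{2,\ldots,T\}$ with that residue. Compute $\tilde G_I,\tilde\lambda_I$ from \eqref{rule} using the silver checkpoints.
\item Independently for each block, label its checkpoints with probability $q_I=\max(q,\tilde\lambda_I)$. If the silver checkpoints prove correct, label the whole block with probability $\lambda_I/q_I$. If one proves wrong, label the whole block.
\item Let $\xi_I$ indicate that the block was selected for full labeling. Its probability $\Lambda_I$ is $\lambda_I$ for a correct block and $q_I$ for a wrong one. Return
\[
V_1(S_1)+\sum_I\Big\{\tilde G_I+\frac{\xi_I}{\Lambda_I}(F_I-\tilde G_I)\Big\}.
\]
\end{enumerate}

\begin{proposition}[Silver-label design]\label{cube}
This is an $(a,b)$-design with $a\lesssim(\kappa T)^{1/3}$ and $b\lesssim1$.
\end{proposition}

\subsection{The other two settings}

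\paragraph{Text-free policies.}
In Setting~\ref{s1} the ratios $\rho_I$ are observed. For $1\le d\le H$, form blocks of $d$ consecutive phases, allowing a shorter last block, and let $M=C^d$. Draw independent $\xi_I\sim\mathrm{Bern}(\rho_I/(2M))$. If $\xi_I=1$, label the checkpoints of $I$ and one stage $u\in I$ drawn with probability $r_u/r_I$. Put $\bar R_I=r_IR_u/r_u$, or $\bar R_I=0$ if $r_I=0$. Return
\[
V_1(S_1)+2M\sum_I\xi_Iw_I(\bar R_I+D_I).
\]

\paragraph{Confounding by the text.}
In Setting~\ref{s3}, label the whole trajectory. Return the score of \citet{kallus2020},
\[
V_1(S_1)+\sum_t\mu_t(S_t,A_t)\{R_t+V_{t+1}(S_{t+1})-Q_t(S_t,A_t)\},
\]
where $\mu_t=w_t\rho_{t:t}\le C^2$ and $Q_t$ is the action-value function of $\pi_e$.

\begin{proposition}\label{others}
The first rule is an $(a,b)$-design with $a\lesssim H/(dC^d)$ and $b\lesssim C^d$. The second has $a=T$ and $b\lesssim1$.
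\end{proposition}

\subsection{Feasible batch-adaptive annotation}\label{feasible}

Fully label a pilot batch of $n_0=\lceil n^{3/4}\rceil$ trajectories. Form the empirical initial law and kernels $\hat P_t$, chosen arbitrarily at unvisited pairs. Let $\hat V_t,\hat Q_t$ and $\hat d^{\,e}_t$ be the value functions and the stage-$t$ law of $\pi_e$ in this fitted MDP. Let $\hat d_t$ be the empirical stage-$t$ law of the pilot. Set
\[
\hat w_t(s)=\min\{C,\hat d^{\,e}_t(s)/\hat d_t(s)\},\qquad
\hat\mu_t(s,a)=\min\{C^2,\hat d^{\,e}_t(s,a)/\hat d_t(s,a)\},
\]
using the cap when a denominator is zero. Apply the chosen $(a,b)$-design with these estimates, independently, to $n'=\lfloor\frac n2\min(1,m/a)\rfloor$ new trajectories. Return the average score.

\section{Analysis}

\subsection{Minimax risk}

For $1\le H\le T$ and $1\le m\le T$, define
\[
v_1=1+\frac{H}{m\log(e+H/m)},\qquad v_2=1+\frac{\sqrt{HT}}m,\qquad v_3=\frac Tm .
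\]

\begin{theorem}[Minimax risk under an annotation budget]\label{main}
Let $j\in\{1,2,3\}$.
\begin{enumerate}
\item[(a)] For every specification in Setting $j$ and all $n\ge\poly$, the protocol of Section~\ref{feasible} gives $\cR_n(m)\lesssim v_j/n$.
\item[(b)] For every $T,H,m$ there is a specification in Setting $j$, with at most three actions and $O(H)$ states, for which $\cR_n(m)\ge c\,v_j/n$ for all $n\ge\poly$. One may take $\pi_b$ uniform in Settings~\ref{s1} and~\ref{s2}, and $\pi_e$ uniform in Setting~\ref{s3}.
\end{enumerate}
\end{theorem}

\begin{theorem}[The worth of silver labels]\label{silver}
Let $H=1$ and $\kappa\ge1$, and restrict the models to those satisfying \eqref{kappa}. Then both parts of Theorem~\ref{main} hold with
\[
v_1=1,\qquad v_2=1+\frac{\min\{(\kappa T)^{1/3},\sqrt T\}}{m},\qquad v_3=\frac Tm .
\]
\end{theorem}

The lower bound in Setting~\ref{s2} comes from two search problems. Suppose a client occasionally begins an episode lasting about $\ell$ notes, and the policies differ at a few isolated notes within it. An episode that succeeds leaves a lasting trace, but finding the decisive note inside it costs $\ell$ labels. An episode that fails ends at the decisive note, but it leaves no trace, and finding it costs $T/\ell$ labels. Taking $\ell=\sqrt T$ makes both searches expensive.

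The next result shows that the savings require both skipping stages and returning to them.

\begin{proposition}[Restricted protocols]\label{restricted}
Let $T\ge2$ and $H=1$. For each class below, some specification has minimax risk at least $cT/(nm)$ over that class, for all $n\ge\poly$:
\begin{enumerate}
\item[(a)] in Setting~\ref{s1}, protocols whose labels form a prefix of each trajectory;
\item[(b)] in Setting~\ref{s2}, protocols that choose all the labels of a trajectory before seeing any of them, even if they adapt across trajectories.
\end{enumerate}
\end{proposition}

\subsection{Estimated behavior policies and inference}

\begin{proposition}[Unknown text-free behavior policy]\label{estimated}
In Settings~\ref{s1} and~\ref{s2}, suppose $\pi_b$ is unknown, depends only on $S_t'$, and satisfies $\pi_b\ge\varepsilon_b>0$. Then the upper bounds of Theorems~\ref{main} and~\ref{silver} still hold, with a threshold on $n$ that is also polynomial in $1/\varepsilon_b$.
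\end{proposition}

\begin{remark}[Confidence intervals]
Fix a model. Given the pilot, the scores of Section~\ref{feasible} are i.i.d.\ and bounded, and their bias is $o_p(n^{-1/2})$ by Lemma~\ref{pilot}. The Berry--Esseen theorem therefore makes the usual Wald interval asymptotically valid whenever the score variance stays bounded away from zero. Errors in the silver labels affect cost and variance but not bias.
\end{remark}

\section{Conclusion}

The number of labels needed per trajectory is of order $H$, $\sqrt{HT}$ or $T$, according to whether the importance ratios are observed, computable from a label, or unknown.

\paragraph{Limitations.}
Our bounds are worst-case, and we have not optimized their dependence on $C$ or the pilot size. We report no experiments. We assume that labels are exact and that the Markov state at a stage can be read without reading earlier notes. The sharp dependence on $\kappa$ is proved only for $H=1$; the joint dependence on $\kappa$ and a growing $H$ remains open.

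\begin{thebibliography}{99}\small
\bibitem[Angelopoulos et al.(2023)]{angelopoulos2023} A.~Angelopoulos, S.~Bates, C.~Fannjiang, M.~Jordan, and T.~Zrnic. Prediction-powered inference. \emph{Science}, 382, 2023.
\bibitem[Azar et al.(2013)]{azar2013} M.~G. Azar, R.~Munos, and H.~Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Chae et al.(2026)]{chae2026} W.~Chae, E.~Nwankwo, H.~Qin, and A.~Zhou. Optimal expert annotation for evaluating sequential decision policies from text records. arXiv:2609.26707, 2026.
\bibitem[Gan et al.(2021)]{gan2021} K.~Gan, A.~Li, Z.~Lipton, and S.~Tayur. Causal inference with selectively deconfounded data. \emph{AISTATS}, 2021.
\bibitem[Hahn(1998)]{hahn1998} J.~Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66, 1998.
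\bibitem[Kallus and Uehara(2020)]{kallus2020} N.~Kallus and M.~Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{JMLR}, 21, 2020.
\bibitem[Luo et al.(2026)]{luo2026} Y.~Luo, P.~Zhou, Z.~Qin, J.~Wang, Z.~Fu, Y.~Liu, and C.~Chen. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.
\bibitem[Robins et al.(1994)]{robins1994} J.~Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{JASA}, 89, 1994.
\bibitem[Tennenholtz et al.(2020)]{tennenholtz2020} G.~Tennenholtz, S.~Mannor, and U.~Shalit. Off-policy evaluation in partially observable environments. \emph{AAAI}, 2020.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Xiang et al.(2026)]{xiang2026} B.~Xiang, A.~Eshragh, Y.~Li, and K.~Wang. Budgeted multi-source counterfactual annotation for off-policy evaluation. arXiv:2610.10974, 2026.
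\bibitem[Yin and Wang(2020)]{yin2020} M.~Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. \emph{AISTATS}, 2020.
\bibitem[Yuan et al.(2021)]{yuan2021} C.~Yuan, Y.~Chandak, S.~Giguere, P.~Thomas, and S.~Niekum. SOPE: Spectrum of off-policy estimators. \emph{NeurIPS}, 2021.
\bibitem[Zrnic and Cand\`es(2024)]{zrnic2024} T.~Zrnic and E.~Cand\`es. Active statistical inference. \emph{ICML}, 2024.
\end{thebibliography}

\appendix

\section{Proofs of method}\label{A}

\subsection{Proof of Proposition~\ref{energy}}

By the Markov property, every function $g$ of the path $(S_s,A_s,\ldots,S_{t+1})$ through $I$ satisfies
\begin{equation}\label{change}
\E[w_I\rho_Ig]=\E_e[g].
\end{equation}
The Bellman equation gives $\E_e[R_I+D_I\mid S_s]=0$. Hence the $F_I$ are martingale differences under $P$, which gives $\E\Gamma=\Phi$ and the equality in (i). Under $P_e$ the variables $R_I+D_I$ are martingale differences with sum $\sum_tR_t-V_1(S_1)$. Therefore
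\[
\Var(V_1(S_1))+\sum_I\E_e(R_I+D_I)^2=\Var_e\Big(\sum_tR_t\Big)\le\tfrac14 .
\]
Part (i) follows from \eqref{change} and $w_I\rho_I\le CM$. Part (ii) follows from \eqref{change} and $D_I^2\le2(R_I+D_I)^2+2r_I^2$.

For (iii), let $\varphi(x)=x\log x-x+1$. Since $\varphi''\ge1/C$ on $(0,C]$, we have $(x-1)^2\le2C\varphi(x)$ on $[0,C]$. As $\E[\rho_I\mid S_s]=1$, equation \eqref{change} gives
\[
\sum_I\E[w_I\varphi(\rho_I)]=\sum_I\E_e\log\rho_I=\E_e\log\rho_{1:T}\le H\log C.\qquad\qed
\]

\subsection{Proof of Proposition~\ref{sqrt}}

Given the trajectory, the score has mean $\Gamma$ and variance at most $\sum_I(F_I-G_I)^2/\lambda_I$. We claim the pointwise bounds
\begin{align}
\frac{(F_I-G_I)^2}{\lambda_I}&\le2C^4r_I+2C^2w_I\rho_ID_I^2+\frac{2C}Hw_I(\rho_I-1)^2,\label{pv}\\
\lambda_I&\le2Hw_I\rho_ID_I^2+4w_I(\rho_I-1)^2+r_I+1/K.\label{pc}
\end{align}
For \eqref{pv}, write
\[
F_I-G_I=w_I\rho_IR_I+w_ID_I\big(\rho_I-\mathbf 1\{HD_I^2\le1\}\big)
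\]
and use $(x+y)^2\le2x^2+2y^2$. The first term contributes at most $2C^4r_I$, since $\lambda_I\ge r_I$. If $HD_I^2>1$, then $\lambda_I\ge w_I/C$, and the second contributes at most $2Cw_I\rho_I^2D_I^2\le2C^2w_I\rho_ID_I^2$. Otherwise $\lambda_I\ge w_IHD_I^2/C$, and it contributes at most $2Cw_I(\rho_I-1)^2/H$.

For \eqref{pc}, note that $w_I\min(1,HD_I^2)$ is at most the first term when $\rho_I\ge1/2$, and at most the second when $\rho_I<1/2$.

Summing and applying Proposition~\ref{energy} with $M=C$ gives $b\lesssim1$ and $\sum_I\E\lambda_I\lesssim H$. Since $K\le T/L+H$, the expected cost is at most $K+L\sum_I\E\lambda_I\lesssim\sqrt{HT}$. \qed

\subsection{Proof of Proposition~\ref{cube}}

Let $W$ be the number of wrong blocks. Each of $S_2,\ldots,S_T$ is a checkpoint with probability $1/L$, independently of the data, and a checkpoint borders two blocks. Hence $\E W\le2\kappa/L$. Also $K\le T/L+2$, and $\kappa\le L$ because $\kappa\le\sqrt T$.

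Given the trajectory, text and residue, the score has mean $\Gamma$. Correct blocks have $\tilde G_I=G_I$ and $\Lambda_I=\lambda_I$. Wrong blocks have $|F_I-\tilde G_I|\le3C^2$ and $\Lambda_I\ge q$. So the conditional variance is at most
\[
\sum_I(F_I-G_I)^2/\lambda_I+9C^4W/q .
\]
Since $\kappa/(Lq)=\max(\kappa/L,\kappa T/L^3)\le1$, inequality \eqref{pv} and Proposition~\ref{energy} give $b\lesssim1$. The conditional expected cost is at most
\[
2\sum_Iq_I+L\sum_I\Lambda_I\le2Kq+(L+2)\Big(\sum_I\lambda_I+W\Big).
\]
Here $Kq\le L+2$ and $\E W\le2$, while $\sum_I\E\lambda_I\lesssim1$ by \eqref{pc}. Thus $a\lesssim L$. \qed

\subsection{Proof of Proposition~\ref{others}}

The first rule has $K\le2H/d$ blocks. Each is selected with average probability $1/(2M)$ and then costs at most three labels. Given the trajectory, the score has mean $\Gamma$ and variance at most
\[
2M\sum_I\rho_Iw_I^2(2r_I^2+2D_I^2)\le4MC^2\sum_I\rho_Ir_I^2+4MC\sum_Iw_I\rho_ID_I^2 .
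\]
Now $\E\rho_I=1$ and Proposition~\ref{energy} give $b\lesssim M$.

For the second rule, the residuals $R_t+V_{t+1}-Q_t$ are centered given the history through $A_t$. Under $P_e$ they are among the martingale increments of $\sum_tR_t$. The argument for Proposition~\ref{energy}(i), with $\mu_t\le C^2$, gives variance at most $C^2/4$. \qed

\section{Proofs of estimation results}

\subsection{The pilot batch}

Let $P_t$ be the true kernel, and let $d_t,d_t^{\,e}$ be the laws of $(S_t,A_t)$ under $P,P_e$. Write $\|\cdot\|_2$ for the $L_2(P)$ norm and $\|\cdot\|_1$ for the $\ell_1$ norm. Put
\[
\delta_t(s,a)=\|\hat P_t(\cdot\mid s,a)-P_t(\cdot\mid s,a)\|_1,\qquad
\epsilon=\sum_t\big(\|\delta_t\|_2+\|\hat d_t-d_t\|_1\big)\le4T.
\]
Hats denote quantities computed with the fitted nuisances.

\begin{lemma}\label{pilot}
Uniformly over models, $\E\epsilon^4\le\poly/n_0^2$. Given the pilot, each $(a,b)$-design of Section~\ref{method}, run with the fitted nuisances, has expected cost at most $a+\poly\cdot\epsilon$, variance at most $b+\poly\cdot\epsilon$, and absolute bias at most $\poly\cdot\epsilon^{3/2}$. Here $a,b$ are the bounds obtained in Appendix~\ref{A}.
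\end{lemma}

\begin{proof}
\emph{Moments.} Suppose $(s,a)$ has probability $p>0$ at stage $t$ and is visited $N$ times there. Given $N$, its successors are i.i.d., so $\E[\delta_t(s,a)^4\mid N]\le\poly/\{(N+1)(N+2)\}$. For binomial $N$, the mean of $1/\{(N+1)(N+2)\}$ is at most $(n_0p)^{-2}$. By Cauchy--Schwarz,
\[
\E\|\delta_t\|_2^4\le|\mathcal S||\mathcal A|\sum_{s,a}d_t(s,a)^2\,\E\delta_t(s,a)^4\le\poly/n_0^2 .
\]
The same bound for $\E\|\hat d_t-d_t\|_1^4$ follows from binomial fourth moments. From now on we condition on the pilot.

\emph{Nuisance errors.} The Bellman equations of the fitted MDP give, for $s\le t$,
\begin{equation}\label{sim}
\E_e\Big[\sum_{u=s}^tR_u+\hat V_{t+1}(S_{t+1})-\hat V_s(S_s)\Bigm|S_s\Big]
=\sum_{u=s}^t\E_e\big[\{(P_u-\hat P_u)(f_u+\hat V_{u+1})\}(S_u,A_u)\bigm|S_s\big].
\end{equation}
The $u$th integrand on the right is at most $\delta_u$ in absolute value, and $\E_e\delta_u\le C^2\E\delta_u$. Taking $t=T$ gives $\E_e|\hat V_s-V_s|\le C^2\epsilon$, and the same holds for $\hat Q_s$. The same telescoping, applied to a bounded function of $(S_t,A_t)$, gives $\|\hat d_t^{\,e}-d_t^{\,e}\|_1\le2C^2\epsilon$.

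Capping at $C$ only moves a ratio closer to $w_t$, so $\hat d_t(s)|\hat w_t(s)-w_t(s)|\le|\hat d_t^{\,e}(s)-w_t(s)\hat d_t(s)|$. Therefore
\[
\E|\hat w_t-w_t|\le\|\hat d_t^{\,e}-d_t^{\,e}\|_1+2C\|\hat d_t-d_t\|_1\le\poly\cdot\epsilon ,
\]
and likewise for $\hat\mu_t$.

\emph{Bias.} We use only designs with $M\le\poly$. Each block design has conditional mean $\hat\Gamma$. Let $\beta_I$ be the left side of \eqref{sim} for the block $I$. Then $|\beta_I|\le M\sum_{u\in I}\E[\delta_u\mid S_s]$, so $\|\beta_I\|_2\le M\epsilon$. By \eqref{change} and telescoping, $\E\hat V_1(S_1)+\sum_I\E[w_I\beta_I]=\Phi$. Hence
\[
|\E\hat\Gamma-\Phi|=\Big|\sum_I\E[(\hat w_I-w_I)\beta_I]\Big|
\le\sum_I\big(C\,\E|\hat w_I-w_I|\big)^{1/2}M\epsilon\le\poly\cdot\epsilon^{3/2}.
\]
In Setting~\ref{s3} the same identity holds with $\hat\mu_t-\mu_t$ in place of $\hat w_I-w_I$, and with $(P_t-\hat P_t)(f_t+\hat V_{t+1})$ in place of $\beta_I$.

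\emph{Cost and variance.} The pointwise bounds in Appendix~\ref{A} use only that the weights lie in $[0,C]$ and the values in $[0,1]$, so they hold for $\hat w,\hat V$. It remains to check that the quantities in Proposition~\ref{energy} change by at most $\poly\cdot\epsilon$. All variables involved are bounded by $\poly$. First replace $\hat w$ by $w$, at a cost of $\poly\cdot\sum_t\E|\hat w_t-w_t|$. Every remaining occurrence of $\hat V$ is either $\hat V_1(S_1)$ or is multiplied by $w_I\rho_I$. By \eqref{change}, replacing it by $V$ costs $\poly\cdot\sum_t\E_e|\hat V_t-V_t|$. Setting~\ref{s3} is handled in the same way with $\hat\mu,\hat Q$. For the silver-label design these bounds hold for each residue, and the variation of the bias across residues adds at most $\poly\cdot\epsilon$ to the variance.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{main} and~\ref{silver}}

We may take $b\ge1$. For $n\ge\poly$, the expected number of labels is at most
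\[
n_0T+n'(a+\poly\cdot\E\epsilon)\le n/4+nm/2+n/4\le nm .
\]
Since $\E\epsilon^3\le\poly\cdot n^{-9/8}$, the mean squared error is at most
\[
\frac{b+\poly\cdot\E\epsilon}{n'}+\poly\cdot n^{-9/8}\lesssim\frac{b\,(1+a/m)}n .
\]
Propositions~\ref{sqrt}--\ref{others} now give the rates in Settings~\ref{s2} and~\ref{s3}. For Theorem~\ref{silver} with $\kappa>\sqrt T$, use Proposition~\ref{sqrt}.

In Setting~\ref{s1} put $x=H/m$ and $d=\max\{1,\lfloor\log x/(2\log C)\rfloor\}$. Then $d\le H$, $M=C^d\le\max(C,\sqrt x)$ and $d\gtrsim\log(e+x)$. Hence $b(1+a/m)\lesssim C^d+x/d\lesssim1+x/\log(e+x)$. \qed

\subsection{Proof of Proposition~\ref{estimated}}

Here $\poly$ may also depend on $1/\varepsilon_b$. Let $\hat\pi_t(a\mid s')$ be the action frequencies in $n_1=\lfloor n/4\rfloor$ further unlabeled trajectories, taken uniform at unvisited $s'$. Run the same designs with $\rho_I$ replaced by $\hat\rho_I=\min\{2M,\prod_{t\in I}\pi_e/\hat\pi_t\}$, using the cap if a denominator is zero.

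Let $z_t=(\hat\pi_t/\pi_b)(A_t\mid S_t')-1$ and $\zeta^2=\sum_t\|z_t\|_2^2$. As in Lemma~\ref{pilot}, $\E\zeta^4\le\poly/n^2$. We have
\[
\Big|\hat\rho_I-\rho_I\Big(1-\sum_{t\in I}z_t\Big)\Big|\lesssim M\Big(\sum_{t\in I}|z_t|\Big)^2 .
\]
Indeed, if $\sum_{t\in I}|z_t|\le1/4$, the cap is inactive and this is Taylor's theorem. Otherwise the left side is at most $3M+M\sum_{t\in I}|z_t|$. Thus the cost and variance of the score change by at most $\poly\cdot\zeta$. Its mean changes by $-\Xi+O(\poly\cdot\zeta^2)$, where $\Xi=\sum_I\sum_{t\in I}\E[\hat F_Iz_t]$ and the expectation is over a new trajectory.

It suffices to show that $\E\Xi^2\lesssim M/n$, because $M\lesssim v_j$. Condition on the pilot. By Jensen's inequality we may also fix the residue in the silver-label design.

For $t\in I$, let $g_t(s',a)=\E[\hat F_I\mid S_t'=s',A_t=a]-\E[\hat F_I\mid S_t'=s']$. Then
\[
\Xi=\sum_{t,s'}P(S_t'=s')\sum_a\hat\pi_t(a\mid s')\,g_t(s',a).
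\]
Fix $(t,s')$, with probability $p$ and count $N$ among the $n_1$ trajectories. Let $U$ be the sum of $g_t(s',A_t)$ over these $N$ visits. Given $N$, the sum $U$ is centered with variance at most $\poly\cdot N$. When $N>0$, the corresponding term of $\Xi$ is $pU/N$. The bound $\E[1/(N+1)]\le\min\{1,1/(n_1p)\}$ implies $\E[(N-n_1p)^2/(N+1)]\le2$. So replacing $pU/N$ by $U/n_1$ has mean square error at most $\poly/n^2$. The event $N=0$ contributes at most $\poly\cdot p^2(1-p)^{n_1}\le\poly/n^2$.

Up to these errors, $\Xi$ is the average of $\sum_tg_t(S_t',A_t)$ over $n_1$ trajectories. The $g_t$ are martingale differences, since $\pi_b$ depends only on $S_t'$. Moreover $\sum_{t\in I}\E g_t^2=\E[\hat F_I\sum_{t\in I}g_t]$, so Cauchy--Schwarz gives $\sum_{t\in I}\E g_t^2\le\E\hat F_I^2$. The average therefore has second moment at most $(CM/4+\poly\cdot\epsilon)/n_1$. \qed

\section{Proofs of the lower bounds}

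\subsection{Auxiliary lemmas}

Each construction is a family of models indexed by $0\le\theta\le1/(4T)$. The text is a fixed function of the trajectory. The behavior laws $P_\theta$ and the target values $\Phi(\theta)$ satisfy
\begin{equation}\label{family}
\frac{dP_\theta}{dP_0}=\prod_{t=1}^T(1+\theta h_t),\quad|h_t|\le1,\qquad
|\Phi(\theta)-\Phi(0)-\theta\Delta|\le\theta^2T^2,
\end{equation}
for some $\Delta>0$. Put $h=\sum_th_t$. The product in \eqref{family} differs from $1+\theta h$ by at most $\theta^2T^2$. When only the kernels vary with $\theta$, the target laws have the same likelihood ratio, so the last condition holds automatically with $\Delta=\Phi'(0)$.

Let $\cT$ be the final transcript of a protocol, including $\cO_0$ and its random seed. Let $h^{(i)}$ and $N_i$ be the value of $h$ and the number of labels on trajectory $i$. We may assume that no label is requested twice.

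\begin{lemma}[Two-point bound]\label{two}
Suppose every protocol in a class satisfies $\sum_i\E_0(\E_0[h^{(i)}\mid\cT])^2\le nJ$. Then the minimax risk over that class is at least $\Delta^2/(512\,nJ)$, once $n$ exceeds a fixed polynomial in $T$, $1/J$ and $1/\Delta$.
\end{lemma}

\begin{proof}
Given the seed, the event that a particular transcript occurs specifies some coordinates of each trajectory and nothing else. The trajectories are therefore independent given $\cT$. So the likelihood ratio of $\cT$ is $\prod_i(1+x_i)$, where $1+x_i$ is the conditional mean of the $i$th likelihood ratio. We have
\[
\E_0x_i=0,\qquad|x_i|\le\tfrac12,\qquad\big|x_i-\theta\,\E_0[h^{(i)}\mid\cT]\big|\le\theta^2T^2 .
\]
Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the Kullback--Leibler divergence between the transcript laws is at most $2\theta^2nJ+2n\theta^4T^4$.

Take $\theta=(8nJ)^{-1/2}$. For $n$ as stated, $\theta$ is admissible, the divergence is at most $1/2$, and $\Phi(\theta)-\Phi(0)\ge\theta\Delta/2$. By Pinsker's inequality the total variation distance $\mathrm{TV}$ is at most $1/2$. Le Cam's two-point inequality \citep[Chapter~2]{tsybakov2009} bounds the larger of the two mean squared errors below by $(\Phi(\theta)-\Phi(0))^2(1-\mathrm{TV})/8$, which gives the claim.
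\end{proof}

\begin{lemma}[Independent cells]\label{cells}
Suppose that under $P_0$, given $\cO_0$, the trajectory is determined by independent random elements, called cells, and that each stage's label depends on at most one cell. Suppose $h$ is a sum of functions of single cells, each with conditional mean zero and conditional variance at most $v$. Then Lemma~\ref{two} applies to all protocols with $J=vm$.
\end{lemma}

\begin{proof}
Enlarge the transcript by revealing the whole cell behind each requested label. By Jensen's inequality this can only increase the second moment in Lemma~\ref{two}. Unopened cells keep their original laws, so the conditional mean of $h^{(i)}$ is the sum of its terms over opened cells. This sum is a martingale along the sequence of requests. Each request on trajectory $i$ adds conditional variance at most $v$. Its second moment is thus at most $v\,\E_0N_i$, and $\sum_i\E_0N_i\le nm$.
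\end{proof}

We will twice use the following fact. Let $Z$ be a sum of $k$ i.i.d.\ signs with mean $\nu$. Then
\begin{equation}\label{walk}
\frac{d}{d\nu}\,\E\frac{1+\operatorname{sign}Z}2\Big|_{\nu=0}=\frac{\E_{\nu=0}|Z|}2\ge\frac{\sqrt k}4,
\end{equation}
because $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{k/3}$.

\subsection{Setting~\ref{s1}}\label{L1}

\paragraph{Construction.}
Take $H$ phases, actions $\pm1$, uniform $\pi_b$, constant $S_t'$ and empty text. The state is a counter $Z$ starting at zero. At the first stage of phase $j$, with action $A_{(j)}$, the counter moves by a sign $X_j$ of mean $\theta A_{(j)}$. It is frozen at all other stages. The target plays $+1$ at these $H$ stages and is uniform elsewhere. The only reward is $R_T=(1+\operatorname{sign}Z)/2$.

Ratios within a phase are at most $2$, and $w_t\le(1+\theta)^H\le2$. We have $h=\sum_jA_{(j)}X_j$, and $\Delta\ge\sqrt H/4$ by \eqref{walk}.

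Since $\E_0h^2=H$, Lemma~\ref{two} applies with $J=H$ and gives risk at least $c/n$. This bound holds for any text that is a function of the trajectory, including error-free silver labels. It supplies the constant term in every rate of Theorems~\ref{main} and~\ref{silver}.

\paragraph{Information.}
Reveal the final counter for free. At any time, the known counter values of a trajectory cut $\{1,\ldots,H\}$ into at most $N_i+1$ intervals $g$. Under $P_0$, given the transcript, the signs in each interval are uniformly permuted subject to their sum $X_g$. Let $\bar A_g$ be the mean action in $g$. The conditional mean of $h$ is then $\sum_g\bar A_gX_g$.

Let $\Psi=\sum_g|g|\bar A_g^2$. Given the actions, the initial second moment of the conditional mean equals $\Psi$. A label that splits $g$ into $g_1,g_2$ adds a martingale increment. By the hypergeometric variance formula, its conditional variance is at most
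\[
(\bar A_{g_1}-\bar A_{g_2})^2\,\frac{|g_1||g_2|}{|g|-1}.
\]
The same split raises $\Psi$ by $(\bar A_{g_1}-\bar A_{g_2})^2|g_1||g_2|/|g|$, which is at least half as much. So the final second moment is at most $2\E_0\Psi$.

For a fixed interval, sub-Gaussianity gives $\E_0\exp(|g|\bar A_g^2/4)\le\sqrt2$. Let $z=\min(1,m/H)$. Summing over all partitions into intervals, with $k$ denoting the number of parts,
\[
\E_0\sum_{\text{partitions}}z^ke^{\Psi/4}\le\sum_k\binom{H-1}{k-1}(\sqrt2z)^k\le e^{\sqrt2m}.
\]
Jensen's inequality, applied to the partition that the protocol selects, gives
\[
\E_0\Psi/4\le(\E_0N_i+1)\log(1/z)+\sqrt2m .
\]
Summing over $i$ shows that we may take $J=28m\log(e+H/m)$. With the constant term, this proves the bound $c\,v_1/n$. \qed

\subsection{Setting~\ref{s2}}

\paragraph{Construction.}
Choose integers $1\le H_0\le H$ and $2\le\ell\le k$ with $2k\ell H_0\le T$. Put $\eta=\ell/(2k)\le1/2$. There are $H_0$ phases. Each consists of $k$ \emph{rounds} of $\ell+1$ stages, followed by one closing stage, so it has at most $2k\ell$ stages. Leftover stages freeze the state and join the last phase.

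The actions are $\{0,+1,-1\}$ with arithmetic modulo $3$. The behavior policy is uniform, and $S_t'$ is constant. The state consists of a counter $Z$, initially zero, and a status, initially idle. The status is one of
\[
\text{idle},\qquad\text{active}(\sigma),\qquad\text{flagged}(\sigma,u),\qquad\text{done}(\sigma),
\]
where $\sigma=\pm1$ and $u$ is an action. The dynamics are as follows.
\begin{itemize}
\item At the first stage of a round, an idle unit starts an \emph{episode} with probability $1/k$, with a uniform sign $\sigma$. Otherwise idle and done units keep their status until the closing stage.
\item At each of the next $\ell$ stages, a running episode is flagged with probability $1/\ell$, with a uniform mark $u$. Otherwise it is active, and it continues.
\item At a flagged stage let $\alpha=A_t-u$. If $\alpha=0$, the episode \emph{completes} and the next status is $\text{done}(\sigma)$. If $\alpha=\pm1$, it is \emph{dropped} with probability $\eta(1-\theta\sigma\alpha)$, and the next status is idle. If it is not dropped, it continues.
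\item An episode that continues at the last stage of its round completes.
\item The closing stage adds $\sigma$ to $Z$ if the status is $\text{done}(\sigma)$, and a fair sign if it is idle. The status returns to idle.
\end{itemize}
The only reward is $R_T=(1+\operatorname{sign}Z)/2$. At a flagged state the target chooses $\alpha=0$ with probability $2/3$ and $\alpha=+1$ with probability $1/3$. Elsewhere it is uniform.

The likelihood ratio has the form \eqref{family}. Here $h_t=-\sigma\alpha$ at a drop, $h_t=\sigma\alpha\eta/(1-\eta)$ at a flag where the episode continues, and $h_t=0$ otherwise.

\paragraph{Overlap.}
The one-step ratios at a flag are $2,1,0$ for $\alpha=0,+1,-1$. The case $\alpha=0$ occurs at most once per phase, so $\rho_{s:t}\le2$ within a phase. At $\theta=0$ the counter increments are fair signs under both policies. Hence $w_t=1$ at the start of each phase, and $w_t\le2$ throughout. For $\theta\le1/(4T)$ the likelihood ratio lies in $[3/4,e^{1/4}]$ under both policies. So $w_t\le\frac83e^{1/4}<4$.

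\paragraph{Silver labels.}
The text is the true state path with two changes. The states of dropped episodes are shown as idle. In completed episodes, flags with $\alpha\ne0$ are shown as active.

Under $P_\theta$ a phase has at most one episode in expectation. An episode has at most $2/3$ flags with $\alpha\ne0$ in expectation. Averaged over $\alpha=\pm1$, such a flag causes a drop with probability $\eta$. The expected number of silver errors per phase is therefore at most
\begin{equation}\label{errors}
\tfrac23(1+\eta\ell)=\tfrac23+\ell^2/(3k).
\end{equation}

\paragraph{Sensitivity.}
Under the target, at each stage a running episode meets $\alpha=0$ with probability $2/(3\ell)$ and is dropped with probability $x=\eta(1-\theta\sigma)/(3\ell)$. Put $y=1-2/(3\ell)-x$. The episode completes with probability $g(\theta\sigma)=1-\sum_{j=0}^{\ell-1}xy^j$. At $\theta=0$ we have $y\ge1-1/\ell\ge1/2$, $jx\le1/6$ and $y^j\ge1/e$. Therefore
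\[
g'(0)=\frac\eta{3\ell}\sum_{j=0}^{\ell-1}y^j\Big(1-\frac{jx}y\Big)\ge\frac{2\eta}{9e}.
\]
Under the target the counter increments are i.i.d.\ signs with mean
\[
\nu(\theta)=\frac{g(\theta)-g(-\theta)}{2k}\sum_{j=0}^{k-1}\Big(1-\frac{g(\theta)+g(-\theta)}{2k}\Big)^j .
\]
Thus $\nu(0)=0$ and $\nu'(0)\ge g'(0)/e$. By \eqref{walk}, $\Delta\ge c\,\eta\sqrt{H_0}$.

\paragraph{Information.}
Work under $P_0$. Since the actions are observed, we may record $\alpha$ in place of $u$ at each flag. The path recorded in this way is independent of the action sequence, because each pair $(A_t,\alpha)$ is uniform.

For each phase, the text specifies the counter increment and which round, if any, has a completed episode. It also specifies that episode's sign, and when and how it completes. This is an intersection of events that each concern the fresh randomness of one round or one stage. Given $\cO_0$, the following cells are therefore independent.
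\begin{enumerate}
\item[(a)] Each round before the completed episode, or each round of the phase if there is none. Its law is that of a round started idle, conditioned on ending idle.
\item[(b)] Each stage shown as active in the completed episode. Its law is that of one stage of an episode, conditioned on continuing.
\end{enumerate}
Each label depends on at most one cell, and $h$ is the sum over cells of their terms $h_t$.

Given everything else, the signs of the nonzero $\alpha$'s are independent and fair. So each cell's contribution has mean zero, and its variance is the conditional mean of its $\sum_th_t^2$. Both conditioning events above have probability at least $1/2$. Also $h_t^2=1$ at a drop, and $h_t^2\le4\eta^2$ at a continuing flag. The variances in cases (a) and (b) are thus at most
\[
2\cdot\frac1k\cdot\frac23(\eta+4\eta^2)\le\frac{4\eta}k=\frac{8\eta^2}\ell
\qquad\text{and}\qquad
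2\cdot\frac2{3\ell}\cdot4\eta^2\le\frac{8\eta^2}\ell .
\]
Lemma~\ref{cells} gives $J=8\eta^2m/\ell$, and Lemma~\ref{two} gives
\begin{equation}\label{L2}
\cR_n(m)\ge c\,\frac{H_0\ell}{nm}.
\end{equation}

\paragraph{Parameters for Theorem~\ref{main}.}
If $T<8$, the constant term from Appendix~\ref{L1} suffices. Otherwise take $H_0=\min(H,\lfloor T/8\rfloor)\ge H/16$ and $k=\ell=\lfloor\sqrt{T/(2H_0)}\rfloor\ge2$. Then $H_0\ell\ge c\sqrt{HT}$. The larger of \eqref{L2} and the constant term is at least $c\,v_2/n$.

\paragraph{Parameters for Theorem~\ref{silver}.}
Let $m_*=\min\{(\kappa T)^{1/3},\sqrt T\}$. If $m_*<4$, the constant term suffices. Otherwise take $H_0=1$, $\ell=\lfloor m_*/2\rfloor$ and $k=\lfloor T/(2\ell)\rfloor$. Then $k\ge T/(4\ell)\ge\ell$ and $\ell^2/k\le4\ell^3/T\le\kappa/2$. By \eqref{errors}, condition \eqref{kappa} holds throughout the family. Now \eqref{L2} gives $\cR_n(m)\ge c\,m_*/(nm)$. \qed

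\subsection{Setting~\ref{s3}}

For $T=1$ the constant term suffices, so let $T\ge2$. Take one phase, actions $\{0,1\}$, uniform $\pi_e$ and constant $S_t'$. The states are idle, done and $\text{flagged}(u)$ for $u\in\{0,1\}$. The first state is idle. At each stage $2\le t\le T$, a unit that is not done is flagged with probability $(4+3\theta)/(8T)$, with a uniform mark $u$, and is idle otherwise. At a flag, action $u$ moves the unit to the absorbing state done. The final state is done or idle, and the only reward is $R_T=\mathbf 1\{S_{T+1}=\text{done}\}$. The behavior policy plays $u$ at a flag with probability $1/(4+3\theta)$, and is uniform elsewhere.

The one-step ratio is $(4+3\theta)/2\le4$ at the flag that leads to done, and at most $1$ at every other stage. So Assumption~\ref{overlap} holds with $H=1$.

Under $P_\theta$, a stage at which the unit is not yet done has three possible outcomes. The action is uniform and independent of the outcome.
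\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Outcome & no flag & flag, $A_t\ne u$ & flag, $A_t=u$\\
\midrule
Probability & $1-\frac{4+3\theta}{8T}$ & $\frac{3(1+\theta)}{8T}$ & $\frac1{8T}$\\[3pt]
$h_t$ & $-\frac3{8T-4}$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Let the text be the true path, with flags at which $A_t\ne u$ shown as idle. It has at most $3(1+\theta)/8<1$ errors in expectation.

Given $\cO_0$, the stages $2\le t\le T$ shown as idle are independent cells, each conditioned on the first two outcomes. In each cell $h_t$ has mean zero and variance at most $1/T$. Lemma~\ref{cells} gives $J=m/T$. Finally,
\[
\Phi(\theta)=1-\Big(1-\frac{4+3\theta}{16T}\Big)^{T-1}
\]
has $\Phi'(0)\ge9/128$ and $|\Phi''|\le1$. So \eqref{family} holds, and Lemma~\ref{two} gives risk at least $cT/(nm)$ in both theorems. \qed

\subsection{Proof of Proposition~\ref{restricted}}

In both parts the text is empty and $S_t'$ is constant.

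(a) Let $\pi_e=\pi_b$. Keep the state constant until $S_{T+1}=R_T\sim\mathrm{Bern}((1+\theta)/2)$. Then $h=2R_T-1$ and $\Delta=1/2$. The conditional mean of $h^{(i)}$ is zero unless stage $T$ is labeled, which for a prefix requires $N_i=T$. Lemma~\ref{two} applies with $J=m/T$.

(b) Take actions $\pm1$ and uniform $\pi_b$. The unit is idle until a time $\tau$ that is uniform on $\{2,\ldots,T\}$; this is Markov with a time-dependent hazard. At time $\tau$ the unit is flagged with a uniform sign $u$. It then moves to an absorbing state that records only a sign $X$ of mean $\theta uA_\tau$. Let $R_T=(1+X)/2$. The target plays $u$ at the flag and is uniform elsewhere.

All ratios are at most $2$, $h=uA_\tau X$, and $\Delta=1/2$. By the symmetry $u\mapsto-u$, the conditional mean of $h^{(i)}$ is zero unless $S_\tau$ is revealed. The stages labeled on trajectory $i$ are chosen independently of its $\tau$, so this has probability at most $\E_0N_i/(T-1)$. Lemma~\ref{two} applies with $J=m/(T-1)$. \qed

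\end{document}
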